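\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,url,xspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\HO}{\textsf{HOARe}$^2$\xspace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\eps}{\epsilon}
\newcommand{\lf}[1]{#1_{\triangleleft}}
\newcommand{\rt}[1]{#1_{\triangleright}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\dn}{{\downarrow}}

\title{Sparse Vector from Laplace Noise and Sequential Composition:\\
Tight Bounds for Pure Relational Grades}
\author{Claude}
\date{Autonomous unpublished manuscript}

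\begin{document}
\maketitle

\begin{abstract}
The \emph{sparse vector technique} reads a stream of $k$ sensitivity-one queries
and privately reports the first one above a threshold. It is the usual example
of an algorithm whose privacy does not follow from composition. We determine how
well its task can be solved by composition alone in \HO, the relational type
system of Barthe, Gaboardi, Gallego Arias, Hsu, Roth and Strub. We consider
terminating programs that see the data only through the query values, use the
Laplace mechanism as their only source of randomness, and are typed
$(\eps,0)$-private with assertions that do not mention distributions.

For large $k$, $\eps\le1$ and failure probability $1/k\le\beta\le1/3$, the
optimal error of such programs is
\[
  \Theta\Big(\frac{\log k\,\big(\log\log k+\log(1/\beta)\big)}{\eps}\Big).
\]
The upper bound is an online algorithm that stays private when every value it
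samples is published. It relies on \HO letting a privacy cost depend on the pair
of inputs: if each query is charged its worst-case cost, online error is
$\Omega(k/\eps)$. The lower bound allows any number of adaptive calls and also
holds offline. The same bounds hold for private selection, so the
exponential mechanism, an axiom of \HO, cannot be derived in this fragment at any
constant-factor cost.
\end{abstract}

\section{Introduction}

Most proofs of differential privacy are assembled from two facts. Adding Laplace
noise to a number hides small changes in that number, and the privacy costs of
successive steps add up~\cite{DMNS06}. This style of proof is attractive for
verification, since it reduces a statement about distributions to arithmetic on
pairs of program values.

Some algorithms seem to need more. The best known is \emph{AboveThreshold}, the
core of the sparse vector technique~\cite{DNRRV09,DR14}. It receives
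sensitivity-one queries one at a time, answers ``below'' until it meets a query
near or above a threshold, and then stops. On $k$ queries it is $\eps$-private,
and with probability $1-\beta$ its error is $O(\log(k/\beta)/\eps)$. Its proof
depends on keeping the noise secret, and several published variants turned out
not to be private~\cite{LSL17}. Its verification prompted new proof principles
that go beyond composition~\cite{BGGHS16,ZK17}.

However, a proof system that rejects one algorithm may accept another for the
same task. To measure the strength of the system, we should ask for the best
accuracy among \emph{all} the programs it accepts.

We study this question for \HO~\cite{BGGHRS15}. There, a computation has a type
$\M_{\eps,\delta}[T]$ whose index, or \emph{grade}, is added up by sequential
composition. The grade is a \emph{relational} expression: it may mention the
values of variables in both of the runs being compared. A call to the Laplace
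mechanism costs the actual distance between its two arguments, and is free when
they agree. So a program can make a great many calls, each expensive for some
pair of inputs, provided that no single pair pays for many of them. This feature
is almost enough to recover the accuracy of AboveThreshold, and we determine how
far it falls short.

\paragraph*{Contributions}
We work in the \emph{polymonadic fragment} of \HO (\S\ref{sec:model}). Its
programs terminate, their only random primitive is the Laplace mechanism with
its pure type, and assertions do not mention distributions. The input is the
vector of query values.
\begin{itemize}
\item We give an online program in the fragment with the interface of
  AboveThreshold, grade $(\eps,0)$, and error
  $O(\log(k/\beta)(\log\log k+\log(1/\beta))/\eps)$ (\S\ref{sec:sieve}). Its
  privacy proof is a counting invariant. For constant $\beta$, this is
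  exponentially better than what worst-case budgets allow (\S\ref{sec:aside}).
\item We prove that, for large $k$, $\eps\le1$ and $\beta\le1/3$, every program
  in the fragment has error $\Omega(\log k\,(\log\log k+\log(1/\beta))/\eps)$
  (\S\ref{sec:lower}). The bounds match for $\beta\ge1/k$. The main difficulty is
  to find one transcript and one pair of inputs that pay for all the phases of
  an arbitrary program at once.
\item We obtain the same bounds for selection. Hence the exponential mechanism,
  which \HO postulates, makes programs of strictly better asymptotic accuracy
  typable.
\end{itemize}
Earlier work is compared in \S\ref{sec:related}, and \S\ref{sec:future} lists what
remains open.

\section{Relational grades, informally}\label{sec:informal}

Write $x=(x_1,\dots,x_k)$ for the query values, and take the threshold to be $0$.
Inputs are \emph{adjacent} if they differ by at most $1$ in each coordinate. A
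program has error $\alpha$ if it stops no later than the first $x_i\ge0$, and
does not stop at any $x_i<-\alpha$. The Laplace mechanism with unit scale has type
\begin{equation}\label{eq:lap}
 \mathtt{lap}::\Pi(a::\R).\ \M_{|\lf a-\rt a|,\,0}\big[\{u::\R\mid\lf u=\rt u\}\big],
\end{equation}
where $\lf a$ and $\rt a$ are the values of $a$ in the two runs. Both runs
receive the same answers, and the total grade bounds the sum of the distances
between their arguments.

\paragraph*{Margins}
Given values $v_1,v_2,\dots$, consider
\[
 w_i=\max\Big(0,\ \min\big(v_i,\ -\max_{i'<i}v_{i'}\big)\Big),
\]
the margin by which $v_i$ is the first positive value. It can be computed online,
it is $1$-Lipschitz, and at most one $w_i$ is nonzero. Hence any given pair of
runs pays for at most two of the calls $\mathtt{lap}(w_i)$.

Near ties make all the margins small. To break ties, we put
$v_i=x_i/\lambda+E_i$ with public exponential variables $E_i$, which introduces
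error about $\lambda\log k$. A typical margin is now of order one. To detect it
among $k$ noisy zeros we would have to magnify it by $\log k$, giving error about
$\log^2k/\eps$. Instead, we magnify it by a constant and discard the indices
whose answers look small. The survivors have fewer competitors, hence larger
margins, hence a more selective second test. After $O(\log\log k)$ levels, the
test is selective enough to act on.

\paragraph*{Why the levels are needed}
Suppose that the $x_i$ are independent and exponential with mean $\lambda$. Once
a coordinate is lowered by $\lambda g$, it has about $e^g$ times as many peers,
and a program that has learned much less than $g$ bits about it can no longer
single it out. To double its knowledge, the program must therefore use arguments
that change by about $g$ over a distance of about $\lambda g$. Each doubling
should cost about $1/\lambda$, and $\log\log k$ doublings are needed.

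This heuristic does not yet bound a relational grade, because different doublings
might be paid for by different pairs of inputs. The proof will place one raised
coordinate for each scale in a single input, and then move them all together.

\subsection{An aside on worst-case budgets}\label{sec:aside}

Relational grades are essential for the upper bound. Consider an online program.
On a given sequence of answers, let $c_i$ be the supremum over adjacent pairs of
the cost of the calls made while processing $x_i$. Conventional budgets,
including adaptive ones~\cite{RRUV16}, enforce $\sum_ic_i\le\eps$.

Suppose that such a program has error $\alpha$ with probability $2/3$, and put
$a=\lfloor\alpha\rfloor+1$. Let $x^0$ have all coordinates $-a$, and obtain $x^i$
by raising coordinate $i$ to $0$. The program stops by round $i$ with probability
at most $1/3$ on $x^0$, and at least $2/3$ on $x^i$. Shifting a Laplace variable
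by $u$ moves it by at most $|u|$ in total variation. Coupling the runs call by
call through round $i$ gives $1/3\le a\,\E_{x^0}[c_i]$. Summing over $i$, we get
$\alpha\ge k/(3\eps)-1$.

\section{Laplace Programs}\label{sec:model}

\subsection{Programs and tasks}

\begin{definition}[Laplace program]
A \emph{Laplace program} of length $N$ consists of Borel functions
$q_t:\R^k\times\R^{t-1}\to\R$ for $t\le N$, and
$\out:\R^N\to\{0,\dots,k\}$. On input $x$, it generates a \emph{transcript}
$\omega$ by
\[
 \omega_t=q_t(x;\omega_{<t})+\xi_t,
\]
where the $\xi_t$ are independent with density $\frac12e^{-|u|}$, and returns
$\out(\omega)$. We write $P_x$ for the law of $\omega$. The program has
\emph{grade} $\eps$ if, for every $\omega$ and all adjacent $x,x'$,
\begin{equation}\label{eq:grade}
 \sum_{t\le N}|q_t(x;\omega_{<t})-q_t(x';\omega_{<t})|\le\eps .
\end{equation}
It is \emph{online} if its calls form $k$ consecutive rounds, round $i$ reads
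only $x_1,\dots,x_i$, and the answers through round $i$ determine whether
$\out(\omega)=i$.
\end{definition}

Calls with argument $0$ provide public randomness for free. A vector-valued
Laplace mechanism is a sequence of calls, and costs at most its $\ell_1$
sensitivity. The output $0$ means ``none'', and we set $x_0=-\infty$.

\begin{definition}[Tasks]
A program solves one of the following tasks with \emph{error} $\alpha$ and
\emph{failure probability} $\beta$ if, on every input, its output $y$ meets the
stated condition with probability at least $1-\beta$.
\begin{itemize}
\item \emph{Thresholding}: either $y=0$ and all $x_i<0$, or $x_y\ge-\alpha$ and
  $x_i<0$ for all $i<y$.
\item \emph{Selection}: $x_y\ge\max_ix_i-\alpha$.
\item \emph{Search}: if $\max_ix_i\ge0$, then $x_y\ge-\alpha$.
\end{itemize}
\end{definition}

A solution to either of the first two tasks also solves search.

\subsection{The polymonadic fragment}

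We use the typing and subtyping rules of \HO~\cite[\S3]{BGGHRS15}. Three of them
concern the probability polymonad. \textsc{UnitM} gives a returned value any
nonnegative grade, \textsc{Sub-M} enlarges a grade and weakens the refinement,
and \textsc{BindM} reads as follows when $\delta=0$:
\[
 \frac{\mathcal G\vdash e_1::\M_{\eps_1,0}[T_1]\qquad
       \mathcal G\vdash\M_{\eps_2,0}[T_2]\qquad
       \mathcal G,u::T_1\vdash e_2::\M_{\eps_2,0}[T_2]}
      {\mathcal G\vdash\mathtt{mlet}\ u=e_1\ \mathtt{in}\ e_2::
       \M_{\eps_1+\eps_2,0}[T_2]} .
\]
The middle premise forbids $\eps_2$ from mentioning the new sample $u$.

\begin{definition}[Polymonadic fragment]\label{def:fragment}
A derivation is in the \emph{polymonadic fragment} if:
\begin{enumerate}
\item recursion is structural and the partiality monad is not used;
\item the constants are $\mathtt{lap}$, with type~\eqref{eq:lap}, and any
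  deterministic first-order Borel functions with valid refinements; and
\item assertions and grades contain no expression or quantifier whose type
  involves $\M$, and side conditions are checked using only the bindings whose
  types do not involve $\M$.
\end{enumerate}
A closed term has \emph{grade} $\eps$ if such a derivation gives it the type
\[
 \{x::\R\ \mathtt{list}\mid\lf x,\rt x\text{ are adjacent in }\R^k\}
 \to\M_{\eps,0}\big[\{y::\mathbb N\mid\lf y=\rt y\}\big].
\]
\end{definition}

We read $\mathtt{lap}$ as real-valued Laplace noise. Condition~3 reflects the
purpose of the polymonad, which is to keep probabilities out of verification
conditions. Some such condition is necessary for a lower bound, since otherwise
differential privacy could itself be stated as an assertion. We put no limit on
the difficulty of the remaining side conditions.

\begin{proposition}\label{prop:trees}
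Every Laplace program of grade $\eps$ is computed by a term of grade $\eps$.
Conversely, for every term of grade $\eps$ with outputs in $\{0,\dots,k\}$, there
is a sequence of Laplace programs of grade $\eps$ whose output distributions
converge to that of the term on each input.
\end{proposition}

\begin{proof}
For the first claim, take the $q_t$ and $\out$ as constants and write the $N$
calls in order. Give the continuation of call $t$ the grade $\eps$ minus the
first $t$ summands of~\eqref{eq:grade}. This is nonnegative and mentions only
$\omega_{<t}$, so \textsc{BindM} applies.

For the converse, interpret $\M[\tau]$ as the set of well-founded trees in which
a leaf carries a value of type $\tau$, and an inner node carries a real argument
and has one child for each real answer. Return builds a leaf, $\mathtt{lap}$
builds one node, and bind substitutes trees for leaves. Relate two trees at
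$\M_{\eps,\delta}[T]$ if they have the same shape, corresponding leaves are
related at $T$, and the distances between corresponding arguments sum to at most
$\eps$ along every branch.

The type~\eqref{eq:lap} and the rules \textsc{UnitM} and \textsc{Sub-M} hold by
definition. For \textsc{BindM}, a branch of the substituted tree is a branch of
the first tree followed by a branch of a continuation, and the two parts cost at
most $\eps_1$ and $\eps_2$. By condition~3, assertions keep their meaning and
side conditions remain valid. The remaining rules do not depend on the
interpretation of $\M$, and are sound by the usual induction on derivations.

Thus a term of grade $\eps$ maps adjacent inputs to related trees. The adjacency
graph is connected, so all inputs give the same shape and the same leaves. Each
node is reached by one of countably many finite sequences of Borel operations and
tests, so arguments and outputs are Borel. Cut the tree at depth $N$, return $0$
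on unfinished branches, and pad short branches with $\mathtt{lap}\ 0$. This is a
Laplace program of grade $\eps$. Every branch is finite, so the probability of
being cut tends to $0$ as $N\to\infty$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
There are constants $c,C,k_0>0$ such that the following hold for $k\ge k_0$,
$0<\eps\le1$ and $0<\beta\le1/3$.
\begin{enumerate}
\item Thresholding and selection are solved with failure probability $\beta$ by
  terms of grade $\eps$ in the polymonadic fragment, with error at most
  $C\ln(k/\beta)(\ln\ln k+\ln(1/\beta))/\eps$. The thresholding program is
  online.
\item Every term of grade $\eps$ in the polymonadic fragment that solves search
  with failure probability $\beta$ has error at least
  $c\ln k\,(\ln\ln k+\ln(1/\beta))/\eps$.
\end{enumerate}
\end{theorem}

The exponential mechanism solves selection with error
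$O(\log(k/\beta)/\eps)$~\cite{MT07}. By part~2, a term that approximates its
$\eps$-private instance within total variation $1/6$ on every input has grade
$\Omega(\min(1,\eps\log\log k))$.

\section{The Sieve}\label{sec:sieve}

\subsection{The program}

Let $R$ be the least power of $4$ with $R\ge\ln(4/\beta)$. Each query issues $8R$
\emph{tickets}, making $K=8Rk$ in all. A ticket of query $i$ has \emph{value}
$x_i/\lambda+E$, where $E$ is a fresh public exponential variable of mean one. It
is tested at levels $1,2,\dots,J$ until it fails. The program stops when a ticket
passes all the levels. The parameters are
\[
 g_j=4^j,\qquad n_j=\lceil R/g_j\rceil,\qquad
 m_1=10^6R,\qquad m_j=2n_{j-1}\ \ (j\ge2),\qquad
 \lambda=\frac{128}{\eps}\sum_{j=1}^Jm_j ,
\]
where $J$ is least with $g_J\ge\ln K+R$. We have not optimized the constants.

Level $j$ has threshold $-g_j$ and $m_j$ \emph{slots}. It measures the margin by
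which the current ticket is one of the first $m_j$ to arrive at this level above
the threshold. The state \texttt{st} lists, for each level, the values tested
there so far. The function \texttt{record j v} appends $v$ to list $j$, and
\texttt{top j} returns the $m_j$-th largest entry of list $j$, or $-\infty$ if the
list is shorter. The list \texttt{xs} contains each pair $(i,x_i)$ in turn,
repeated $8R$ times, and the initial state is empty.

\begin{verbatim}
let rec climb i j v next st =
  let  w   = max 0 (min (v + g j) (- g j - top j st)) in
  let  st' = record j v st                            in
  mlet a   = lap (64 * w)                             in
  if a < 16 * g j then next st'
  else if j = J   then munit i
  else climb i (j + 1) v next st'

let rec sieve xs st = match xs with
  | []             -> munit 0
  | (i, x) :: rest ->
    mlet r = lap 0 in
    climb i 1 (x / lambda + abs r) (sieve rest) st
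\end{verbatim}

The recursion in \texttt{climb} is on $J-j$. The program is online and makes at
most $K(J+1)$ calls.

\subsection{Typing}

\begin{lemma}\label{lem:typing}
The sieve has grade $\eps$ in the polymonadic fragment.
\end{lemma}

\begin{proof}
Let $\mathsf{St}$ relate two states when corresponding lists have equal lengths
and corresponding entries differ by at most $1/\lambda$. Let $f_j(s)$ count the
free slots at level $j$: it is $m_j$ minus the number of entries of list $j$ that
are at least $-g_j$, or $0$ if this is negative. Put
\[
 B(s)=\frac{64}{\lambda}\sum_{j=1}^J\big(f_j(\lf s)+f_j(\rt s)\big),\qquad
 \mathsf K=\Pi(s::\mathsf{St}).\ \M_{B(s),0}\big[\{y::\mathbb N\mid\lf y=\rt y\}\big].
\]
We claim that \texttt{climb i j v} has type $\mathsf K\to\mathsf K$ when
\texttt{i} and \texttt{j} agree in the two runs, $1\le j\le J$, and
$|\lf v-\rt v|\le1/\lambda$. The runs take the same branch, and each branch has
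grade $B(\mathtt{st'})$, which does not mention the sample \texttt{a}. By
\textsc{BindM} and \textsc{Sub-M}, it remains to check that
\[
 64\,|\lf w-\rt w|+B(\mathtt{st'})\le B(\mathtt{st}).
\]
Recording a value never frees a slot, which settles the case $\lf w=\rt w=0$.
Suppose that $w>0$ in some run. In that run $v>-g_j$, and fewer than $m_j$ recorded
values are at least $-g_j$. So a slot is used, and $B$ drops by at least
$64/\lambda$. This suffices, since order statistics are $1$-Lipschitz and hence
$|\lf w-\rt w|\le1/\lambda$.

The call \texttt{lap 0} has grade $0$. By recursion, \texttt{sieve xs} has type
$\mathsf K$ on adjacent inputs. On the empty state, $B=\eps$.
\end{proof}

Passing the continuation \texttt{next} matters here. If \texttt{climb} returned
the new state through the monad, the remaining grade would depend on a sampled
value. The derivation above is on paper; we have not run it through the \HO
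type-checker.

\subsection{Accuracy}

\begin{lemma}\label{lem:accuracy}
The sieve solves thresholding with error $2\lambda g_J$ and failure probability
$\beta$.
\end{lemma}

\begin{proof}
Draw in advance the exponential variable $E_a$ and the Laplace noises
$\xi_{a,1},\dots,\xi_{a,J}$ of every ticket $a$, and imagine that the program
processes all tickets without stopping. Write $v_a$ for the value of $a$. Let
$S_0$ contain all tickets, and let $S_j$ contain those that pass level $j$. The
set $S_j$ depends only on the values and on the noises of levels at most $j$.

\emph{The program does not stop too low.} Suppose that $a$ belongs to a query
with $x_i<-2\lambda g_J$. Its margin at level $J$ is zero unless $E_a>g_J$. So
$a\in S_J$ requires $E_a>g_J$ or $\xi_{a,J}\ge16g_J$. This happens for some such
ticket with probability at most $2Ke^{-g_J}\le2e^{-R}$.

\emph{The program does not stop too late.} Let $i^*$ be the first query with
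$x_{i^*}\ge0$, if there is one. Put $p_a=\Pr[v_a\ge0]$. The exponential law gives
\begin{equation}\label{eq:tail}
 \Pr[v_a>-g]\le e^gp_a\qquad(g\ge0).
\end{equation}
Let the \emph{horizon} be the shortest prefix of tickets with $\sum p_a\ge8R$.
Tickets of $i^*$ have $p_a=1$, so the horizon ends no later than query $i^*$. Over
the horizon, $\sum p_a\le9R$. Consider the statement
\begin{center}
$I_j$: at least $n_j$ tickets of the horizon lie in $S_j$ and have value above
$-g_j$.
\end{center}
By the Chernoff bound, $I_0$ fails with probability at most $e^{-R}$. If $I_J$
holds, the program stops in time.

Assume $I_{j-1}$ and put $n=n_{j-1}$. The \emph{candidates} are the first $n$
tickets of $S_{j-1}$ with value above $-g_{j-1}$. The \emph{rivals} are the
tickets of $S_{j-1}$ in the horizon with value in $(-2g_j,-g_{j-1}]$.

We first bound the number of rivals. A sum of independent indicators with mean
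$\theta$ reaches $r$ with probability at most $(e\theta/r)^r$. For $j=1$,
\eqref{eq:tail} bounds the mean by $9e^8R$, so there are $m_1/2$ or more rivals
with probability at most $e^{-m_1/2}\le e^{-g_1n}$. For $j\ge2$, a rival had margin
zero at level $j-1$. It therefore satisfies $v_a>-2g_j$ and
$\xi_{a,j-1}\ge16g_{j-1}=4g_j$. These events are independent across tickets, and
their probabilities sum to at most $9Re^{-2g_j}$ over the horizon. As
$n\ge R/g_{j-1}$, there are $m_j/2=n$ or more rivals with probability at most
\[
 \big(9e\,g_{j-1}e^{-2g_j}\big)^n\le e^{-g_jn}.
\]

Suppose that there are fewer than $m_j/2$ rivals. Then each candidate is preceded
in $S_{j-1}$ by fewer than $m_j$ tickets of value above $-2g_j$. Its margin is at
least $g_j/2$, so it passes unless $\xi_{a,j}<-16g_j$. The candidates are
determined independently of the noises of level $j$. Hence at least half of them
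have such a noise with probability at most $2^ne^{-8g_jn}\le e^{-g_jn}$. Otherwise
more than $n/2$ candidates pass, and $I_j$ holds.

Finally, $g_jn_{j-1}\ge\max(4R,g_j)\ge2R+g_j/2$. The total failure probability is
at most
\[
 3e^{-R}+2\sum_{j\ge1}e^{-2R-g_j/2}\le4e^{-R}\le\beta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
We have $g_J=O(\log(k/\beta))$ and
$\sum_jm_j=O(R+J)=O(\log\log k+\log(1/\beta))$. Lemmas~\ref{lem:typing}
and~\ref{lem:accuracy} give the claim for thresholding. For selection, release
$\max_ix_i$ with Laplace noise of scale $2/\eps$, and subtract
$(2/\eps)\ln(2/\beta)$ to obtain $\theta$. With probability $1-\beta/2$, we have
$0\le\max_ix_i-\theta\le(4/\eps)\ln(2/\beta)$. Now run the sieve on the values
$x_i-\theta$ with parameters $\eps/2$ and $\beta/2$.
\end{proof}

As usual, restarting handles several positive answers.

\begin{corollary}
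For $k\ge3$, $\beta\le1/3$ and $1\le b\le k$, a stream of $k$ adaptively chosen
sensitivity-one queries can be thresholded until $b$ positive answers have been
given, at grade $\eps$ and failure probability $\beta$, with error
$O(b\log(k/\beta)(\log\log k+\log(b/\beta))/\eps)$. Here the analyst sees the
answers ``above'' and ``below''.
\end{corollary}

\begin{proof}
Start a new sieve with parameters $\eps/b$ and $\beta/b$ after each positive
answer. The grades add. During one sieve all answers but the last are ``below'',
so its stream is fixed by the analyst's coins and the earlier outputs.
Lemma~\ref{lem:accuracy} and a union bound apply.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We prove two bounds for Laplace programs. Throughout, $k$ is sufficiently large,
and $o(1)$ is uniform in the program and in its length. The parameters of
\S\ref{sec:sieve} play no further role.

\begin{theorem}\label{thm:lower}
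There are constants $c_1,c_2>0$ such that, for all large $k$, a Laplace program of
grade $1$ that solves search with error $\alpha$ and failure probability
$\beta\le2/5$ satisfies
\[
 \text{\upshape(a)}\quad\alpha\ge c_1\ln k\,\big(\ln(1/\beta)-146\big),
 \qquad\qquad
 \text{\upshape(b)}\quad\alpha\ge c_2\ln k\,\ln\ln k .
\]
Accuracy is needed only on a finite subset of $\Z^k$ that depends on $k$ and
$\alpha$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Running a program of grade $\eps$ on $\lfloor1/\eps\rfloor x$ gives grade $1$ and
error at most $2\eps\alpha$. By Proposition~\ref{prop:trees}, we may replace the
term by a Laplace program with failure probability at most $6\beta/5$ on the
relevant finite set. For large $k$, (a) and (b) together give the claim.
\end{proof}

\subsection{The cost of confidence}

The idea for (a) is that, with noticeable probability, the noise imitates a
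transcript that is independent of the input.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Put $n=\lfloor\frac12\log_2k\rfloor$ and $\lambda=\lfloor2\alpha/n\rfloor+1$. Let
$G_1,\dots,G_k$ be independent on $\{0,\dots,n\}$ with $\Pr[G_i=h]\propto2^{-h}$,
and let $x_i=\lambda(G_i-n)$.

The law of $G_i$ is reversible for the chain that moves up with probability $1/6$
and down with probability $1/3$, when possible, and otherwise stays. Given a cut,
let $h+1$ be the least state on the side without $0$. That side has mass at most
$\Pr[G_i=h]$, and the edge from $h$ to $h+1$ carries flow $\Pr[G_i=h]/6$. So the
conductance $\Phi$ is at least $1/6$, and the spectral gap is at least
$\Phi^2/2\ge1/72$ by Cheeger's inequality~\cite{SJ89}. The chain is lazy, so its
eigenvalues are nonnegative, and its $k$-fold tensor power has the same gap.

Let $G^+$ be one step of the product chain from $G$, and let $G'$ be an
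independent copy of $G$. For an indicator function $f$, the gap gives
\[
 \E|f(G)-f(G')|\le72\,\E|f(G)-f(G^+)| .
\]
Integrating over level sets extends this to every real $f$. Let
$\bar q_t(\omega_{<t})$ be the mean of $q_t(x;\omega_{<t})$ over $G$. The inputs
built from $G$ and $G^+$ are joined by at most $\lambda$ adjacent steps. Thus, for
every fixed $\omega$,
\[
 \sum_t\E_G\,|q_t(x;\omega_{<t})-\bar q_t(\omega_{<t})|\le72\lambda .
\]

Let $P$ be the true law of $(G,\omega)$. Under a second law $Q$, generate
$\omega_t=\bar q_t(\omega_{<t})+\xi_t$ independently of $G$. Since
$\ln(dQ/dP)\le\sum_t|q_t-\bar q_t|$, we have $\mathrm{KL}(Q\|P)\le72\lambda$. Let
$F$ be the event that $\max_ix_i=0$ and $x_{\out(\omega)}<-\alpha$, so that
$P(F)\le\beta$. Some $G_i$ equals $n$ with probability $1-o(1)$. A fixed index
has $x_i\ge-\alpha$ only if $G_i>n/2$, which has probability $o(1)$. Hence
$Q(F)\ge1/2$. By data processing,
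\[
 72\lambda\ge\tfrac12\ln(1/\beta)-\ln2 ,
\]
which gives $\alpha\ge(n/288)(\ln(1/\beta)-146)$.
\end{proof}

\subsection{Plants and distances}

The rest of this section proves (b). Put $L=\lfloor\ln k\rfloor$. Let
$\lambda\ge4$ be the least power of two with $\lambda L\ge4\alpha$, and put
$H=\lambda L$. We will show that
\begin{equation}\label{eq:goal}
 \lambda\ge(\log_2L)/400 .
\end{equation}
For large $k$ this forces $\lambda>4$, so $\alpha>\lambda L/8$ and (b) follows. We
may assume that $\lambda\le\log_2L$.

Inputs range over $\Omega=\{0,\dots,H-1\}^k$, translated so that the threshold is
$3H/4$. Let $\rho(h)\propto e^{-h/\lambda}$ be a distribution on $\{0,\dots,H-1\}$,
and let $\mu=\rho^{\otimes k}$. Under $\rho$, a height is at least $3H/4$ with
probability at least $e^{-3L/4}/2$, and at least $H/2$ with probability at most
$e^{-L/2}$. So $z\sim\mu$ reaches the threshold with probability $1-o(1)$, and
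\begin{equation}\label{eq:success}
 \Pr_{z\sim\mu,\ \omega\sim P_z}\big[z_{\out(\omega)}\ge H/2\big]\ge3/5-o(1).
\end{equation}

A \emph{plant} is a pair $\pi=(y,h)$ of an index and a height in
$\{0,\dots,H-1\}$. Its \emph{weight} is $\nu(\pi)=\rho(h)$, so the measure $\nu$
has total mass $k$. The input $z\vee\pi$ is $z$ with $z_y$ replaced by
$\max(z_y,h)$. A plant is \emph{tall} if $h\ge H/2$. For a tall plant and an
integer \emph{depth} $0\le\sigma\le H/2$, put $\pi\dn\sigma=(y,h-\sigma)$. Lowering
multiplies weight by $e^{\sigma/\lambda}$, so every set $V$ of plants satisfies
\begin{equation}\label{eq:lowering}
 \nu\{\pi\text{ tall}:\pi\dn\sigma\in V\}\le e^{-\sigma/\lambda}\nu(V).
\end{equation}

Fix a transcript $\omega$ and write $q_t(z)$ for $q_t(z;\omega_{<t})$. Define
\begin{align*}
 \ell_t(z)&=-\sum_{u\le t}|\omega_u-q_u(z)|,\qquad\qquad
 c_{t,t'}(z,z')=\sum_{t<u\le t'}|q_u(z)-q_u(z')|,\\
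 d_t(z,z')&=\max_{1\le u\le t}\big(|\ell_{u-1}(z)-\ell_{u-1}(z')|+|q_u(z)-q_u(z')|\big),
 \qquad d_0=0 .
\end{align*}
Up to a constant, $\ell_t$ is the log-likelihood of the first $t$ answers. Each
$d_t$ is a pseudometric determined by $\omega_{<t}$, and it is nondecreasing in
$t$. For $t\le t'$, the triangle inequality and~\eqref{eq:grade} give
\begin{equation}\label{eq:d}
\begin{gathered}
 |\ell_t(z)-\ell_t(z')|\le d_t(z,z')\le c_{0,N}(z,z')\le\|z-z'\|_\infty,\\
 d_{t'}(z,z')-d_t(z,z')\le c_{t,t'}(z,z').
\end{gathered}
\end{equation}

\subsection{Few plants are visible}

For a fixed transcript, call $\pi$ \emph{visible at $z$} if
$d_N(z,z\vee\pi)>10$. Call $z$ \emph{crowded} if the plants visible at $z$ have
weight more than $L^{10}$. Call $x$ \emph{clear} if no input that differs from $x$
in at most $L$ coordinates is crowded. We show that almost all inputs are clear,
however many calls the program makes.

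Two steps use a continuous version of $\mu$. Let $\bar\rho$ be the density
proportional to $e^{-h/\lambda}$ on $[0,H)$, and put
$\bar\mu=\bar\rho^{\otimes k}$. Rounding down sends $\bar\mu$ to $\mu$. We write
$\bar S$ for the preimage of $S\subseteq\Omega$, and $\dist$ for distance in
$\|\cdot\|_\infty$.

\begin{lemma}\label{lem:escape}
Let $S\subseteq\Omega$ and $M\ge2\lambda$. Suppose that
$\nu\{\pi:\dist(z\vee\pi,S)\ge3\}\ge M$ for every $z\in S$. Then
$\mu(S)\le2e^{-M/(2\lambda)}$.
\end{lemma}

\begin{proof}
Assume that $S$ is nonempty. Put $\kappa=M/(2\lambda)$ and
$\varphi(z)=\max(0,e^{-\kappa\,\dist(z,\bar S)}-e^{-\kappa})$ on $[0,H)^k$. In this
proof, plants have real heights weighted by $\bar\rho$, and expectations are
under $\bar\mu$.

If $\varphi(z)>0$, then $z$ is within distance $1$ of some $z'\in\bar S$. Plants of
total weight at least $M$ satisfy $\dist(z'\vee\pi,\bar S)\ge2$, and each of them
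has $\varphi(z\vee\pi)=0$. Therefore
\[
 M\,\E\varphi\le\sum_y\E\int\big|\varphi(z)-\varphi(z\vee(y,h))\big|\,\bar\rho(h)\,dh
 \le\lambda\sum_y\E|\partial_y\varphi| .
\]
For the second inequality, bound the difference by the integral of
$|\partial_y\varphi|$ from $z_y$ to $h$. A height $u$ lies in that interval with
probability at most $\int_u^H\bar\rho\le\lambda\bar\rho(u)$.

The gradient of $\dist(\cdot,\bar S)$ has $\ell_1$ norm at most $1$ almost
everywhere, so $\sum_y|\partial_y\varphi|\le\kappa(\varphi+e^{-\kappa})$. It
follows that $\E\varphi\le e^{-\kappa}$. On $\bar S$ we have
$\varphi=1-e^{-\kappa}\ge1/2$, which gives the claim.
\end{proof}

\begin{lemma}\label{lem:cover}
For every transcript, all of $\Omega$ except a set of measure at most
$He^{-L^4}$ can be partitioned into at most $e^{L^8}$ classes of $d_N$-diameter at
most $8$.
\end{lemma}

\begin{proof}
Let $\mathbf 0\in\Omega$ be the all-zero input. Put $b_t(z)=q_t(z)-q_t(\mathbf 0)$,
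so that $\sum_t|b_t(z)|\le H$, and let $\eta=e^{-L^6}$. Scan the times in order.
\emph{Mark} $t$ when the sum of $\E_\mu|b_u|$ over the times $u\le t$ after the
previous mark exceeds $\eta$. There are $n\le H/\eta$ marks. For each maximal
interval $I$ of unmarked times, $V_I=\sum_{t\in I}|b_t|$ has mean at most $\eta$.

Let $S_I=\{V_I\ge2\}$ and $S_I'=\{V_I\ge1\}$. Since $V_I$ changes by at most $1$
between adjacent inputs,
\[
 (1-1/H)\,\bar S_I+(1/H)\,[0,H)^k\subseteq\bar S_I' .
\]
A measure with a log-concave density satisfies
$\bar\mu((1-\theta)A+\theta B)\ge\bar\mu(A)^{1-\theta}\bar\mu(B)^\theta$
\cite{Pre71}. So $\mu(S_I)^{1-1/H}\le\mu(S'_I)\le\E_\mu V_I$. As also
$\mu(S_I)\le\eta$, we get $\mu(S_I)\le\eta^{1/H}\E_\mu V_I$. The union of the $S_I$
thus has measure at most $H\eta^{1/H}\le He^{-L^4}$. We discard it.

Give each remaining $z$ a code with two parts. First, round $b_t(z)$ toward zero
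at the marked times. This gives an integer vector of $\ell_1$ norm at most $H$,
with at most $(2n+1)^H$ possibilities. Second, the sequence
$\ell_t(z)-\ell_t(\mathbf 0)$ starts at $0$ and has total variation at most $H$.
Write it as the difference of two nondecreasing sequences in $[0,H]$, and record
their integer parts at the marked times. There are at most $(n+1)^{2H}$
possibilities. The number of codes is at most $(2n+1)^{3H}\le e^{L^8}$.

Let $z,z'$ share a code. Given $u$, let $t$ be the last mark before $u$, or $0$ if
there is none. The $u$-th term in $d_N(z,z')$ is at most
$|\ell_t(z)-\ell_t(z')|+c_{t,u}(z,z')$. The first summand is at most $2$. In the
second, unmarked times contribute at most $V_I(z)+V_I(z')\le4$ for a single
interval $I$, and $u$ contributes at most $2$ if it is marked.
\end{proof}

\begin{lemma}\label{lem:clear}
For every transcript, the inputs that are not clear have measure at most
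$e^{-L^3}$.
\end{lemma}

\begin{proof}
Let $S$ be the set of crowded inputs in one class of Lemma~\ref{lem:cover}. If
$z,z'\in S$ and $\pi$ is visible at $z$, then
$\|z\vee\pi-z'\|_\infty\ge d_N(z\vee\pi,z')>2$. So Lemma~\ref{lem:escape} applies
with $M=L^{10}$. Altogether, the crowded inputs have measure at most
$He^{-L^4}+2e^{L^8-L^9}\le e^{-L^4/2}$.

Every height has probability at least $e^{-L}/H$. Hence the inputs that agree with
a given $z$ outside a given set of $L$ coordinates have measure at most
$(He^L)^L\mu(z)$. There are at most $k^L$ such sets, and
$(kHe^L)^Le^{-L^4/2}\le e^{-L^3}$.
\end{proof}

\subsection{A steep range at every scale}

We now view a successful input as a background $x$ together with the plant that
the program finds. Define a measure on triples $(x,\pi,\omega)$ by
\[
 \PP(x,\pi,d\omega)=\mu(x)\,\nu(\pi)\,P_{x\vee\pi}(d\omega).
\]
Its total mass is $k$. Let $\tau_g$ be the least $t$ with $d_t(x,x\vee\pi)>g$, or
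$\infty$ if there is none. Up to time $\tau_g$, the plant is hard to guess, even
given the background.

\begin{lemma}\label{lem:predict}
Let $E_1\subseteq\dots\subseteq E_N$ be sets of plants, where $E_t$ is a Borel
function of $x$ and $\omega_{<t}$. For all $a,g\ge0$,
\[
 \PP\big[\pi\in E_t\text{ and }\nu(E_t)\le a\text{ for some }t\le\min(\tau_g,N)\big]
 \le ae^g .
\]
\end{lemma}

\begin{proof}
Fix $x$ and $\pi$, and split the event according to the first such $t$. Each part
is determined by $\omega_{<t}$, and on it $d_{t-1}(x,x\vee\pi)\le g$.
By~\eqref{eq:d}, its probability under $P_{x\vee\pi}$ is at most $e^g$ times its
probability under $P_x$. So the measure in question is at most $e^g$ times the
expected weight, for $x\sim\mu$ and $\omega\sim P_x$, of the union of those $E_t$
that have weight at most $a$. The sets are nested, so this union has weight at
most $a$.
\end{proof}

\begin{lemma}\label{lem:pattern}
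There are $m\le\log_2L$, powers of two $\sqrt L\le g_1<\dots<g_m\le L/16$, and
positive integers $r_1,\dots,r_m$ with the following properties. Put
$D_j=4\lambda g_j$ and $s_j=D_j2^{-r_j}$. Then
\[
 s_j\ge g_j/4,\qquad s_j=4D_{j-1}\ \ (j\ge2),\qquad
 \sum_jr_j\ge\tfrac16\log_2L-2 .
\]
Moreover, there is an event $\mathcal E$ with $\PP[\mathcal E]\ge1/(2L)$ on which
$\pi$ is tall, $x$ is clear, and for every $j$ the time $t=\tau_{g_j}$ is finite
and satisfies
\begin{equation}\label{eq:steep}
 d_t\big(x\vee\pi\dn s_j,\ x\vee\pi\dn2s_j\big)\ge\frac{r_js_j}{16\lambda}.
\end{equation}
\end{lemma}

\begin{proof}
Call a power of two in $[\sqrt L,L/16]$ a \emph{scale}. Start with the event that
$\pi=(y,h)$ is tall and $\out(\omega)=y$. If $x_y<H/2$, planting just replaces
coordinate $y$ by $h$. By~\eqref{eq:success}, the event therefore has measure at
least $3/5-o(1)$. We remove three parts of it.
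\begin{enumerate}
\item The part where $x$ is not clear. By~\eqref{eq:d},
  $P_{x\vee\pi}\le e^HP_{\mathbf 0}$. So Lemma~\ref{lem:clear} bounds its measure by
  $ke^He^{-L^3}$.
\item For each scale $g$, the part where $\tau_g=\infty$. Here
  $P_{x\vee\pi}\le e^gP_x$, and the tall plants with index $\out(\omega)$ weigh at
  most $e^{-L/2}$. Its measure is at most $e^{g-L/2}$.
\item For each scale $g$, the remaining part where
  $d_{\tau_g}(x,x\vee\pi\dn4\lambda g)>10$. Let $E_t$ be the set of tall plants
  that satisfy this inequality with $t$ in place of $\tau_g$. When $x$ is clear,
  \eqref{eq:lowering} gives $\nu(E_t)\le L^{10}e^{-4g}$. By
  Lemma~\ref{lem:predict}, this part has measure at most $L^{10}e^{-3g}$.
\end{enumerate}
These bounds sum to $o(1)$, so measure at least $1/2$ remains.

Take a remaining triple and a scale $g$. Lowering $\pi$ by $g/4$ moves the input
by at most $g/4$. By the triangle inequality,
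\[
 d_{\tau_g}\big(x\vee\pi\dn(g/4),\ x\vee\pi\dn4\lambda g\big)>g-g/4-10\ge g/2 .
\]
Split the depths from $g/4$ to $4\lambda g$ into ranges $[s,2s]$, where
$s=4\lambda g2^{-r}$ and $r\ge1$. Since
$\sum_r rs/(16\lambda)\le(g/4)\sum_{r\ge1}r2^{-r}=g/2$, the endpoints of some range
are at distance at least $rs/(16\lambda)$.

Choose the least such $r$ at the largest scale $g$. Then replace $g$ by
$s/(16\lambda)=g2^{-r-2}$, and repeat until $g$ falls below $\sqrt L$. Number the
visited scales in increasing order. The starting value exceeds $L/32$, and the
final value lies between $\sqrt L/(64\lambda)\ge1$ and $\sqrt L$. Thus
\[
 \tfrac12\log_2L-5\le\sum_j(r_j+2)\le\log_2L .
\]
As $r_j+2\le3r_j$, all the numerical claims hold. There are at most $L$ sequences
of positive integers with sum at most $\log_2L$, and the sequence determines the
scales. So one sequence occurs on an event of measure at least $1/(2L)$.
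\end{proof}

\subsection{One pair pays for all the scales}

Fix the numbers given by Lemma~\ref{lem:pattern}. A single plant cannot be in
several ranges of depth at once. We therefore look for $m$ plants that are steep
during disjoint periods of the same transcript and do not interfere with one
another.

Given $x$ and $\omega$, we define times $t_j$ and sets $A_j,B_j$ of tall plants,
starting from $t_0=0$ and $B_1=\emptyset$.
\begin{itemize}
\item For $t\ge t_{j-1}$, let $F^j_t$ be the set of tall plants outside $B_j$ that
  satisfy~\eqref{eq:steep}. For $t<t_{j-1}$, let it be empty. Let $t_j$ be the
  first time at which $\nu(F^j_t)\ge e^{-2g_j}$, and put $A_j=F^j_{t_j}$. If there
  is no such time, set this and all later times to $\infty$ and stop.
\item For $j<m$, say that a tall plant $\pi$ \emph{disturbs} $(\pi_1,\dots,\pi_j)$
  if $d_{t_j}(z,z\vee\pi\dn\sigma)>10$ for some $\sigma\in[s_{j+1},D_{j+1}]$ and
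  some $z$ that is either $x$ or of the form
  \[
   x\vee\pi_1\dn\sigma_1\vee\dots\vee\pi_j\dn\sigma_j,\qquad\sigma_i\in[s_i,D_i].
  \]
  Draw the $\pi_i$ independently from $\nu$ conditioned on $A_i$. Let $B_{j+1}$
  contain the plants that disturb this tuple with probability more than $1/L$.
\end{itemize}
By induction, $x$ and $\omega_{<t}$ determine $F^j_t$, whether $t_j\le t$, and in
that case $A_j$ and $B_{j+1}$. The sets $F^j_t$ increase with $t$, and
$t_0\le t_1\le\dots\le t_m$.

\begin{lemma}\label{lem:times}
There are $x$ and $\omega$ for which $x$ is clear and $t_m\le N$.
\end{lemma}

\begin{proof}
Suppose that $x$ is clear, $j<m$ and $t_j\le N$. For a fixed tuple there are at
most $H^m$ choices of $(z,\sigma)$, no such $z$ is crowded, and
$\sigma\ge s_{j+1}=16\lambda g_j$. By~\eqref{eq:lowering}, the plants that disturb
the tuple weigh at most $H^mL^{10}e^{-16g_j}$. Markov's inequality gives
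\begin{equation}\label{eq:blocked}
 \nu(B_{j+1})\le H^mL^{11}e^{-16g_j}\le e^{-2g_j},
\end{equation}
because $m\ln H=O(\log^2L)$ and $g_j\ge\sqrt L$.

We claim that $t_j\le\tau_{g_j}$ for all $j$ on most of $\mathcal E$. Consider the
part of $\mathcal E$ where $j$ is the first index at which this fails.

If $\pi\in B_j$, then $j\ge2$ and $t_{j-1}\le\tau_{g_{j-1}}$. Apply
Lemma~\ref{lem:predict} to the sets that are empty before $t_{j-1}$ and equal to
$B_j$ from then on. By~\eqref{eq:blocked}, this case has measure at most
$e^{-g_{j-1}}$.

If $\pi\notin B_j$, then at time $t=\tau_{g_j}$ we have $\pi\in F^j_t$ and
$\nu(F^j_t)<e^{-2g_j}$. By Lemma~\ref{lem:predict}, this case has measure at most
$e^{-g_j}$.

The total is at most $2me^{-\sqrt L}<1/(2L)$. Any triple of $\mathcal E$ outside
these parts provides $x$ and $\omega$.
\end{proof}

Fix such $x$ and $\omega$. For plants $\pi_1,\dots,\pi_m$ and an integer vector
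$\sigma\in\prod_i[s_i,D_i]$, write
\[
 Z(\sigma)=x\vee\pi_1\dn\sigma_1\vee\dots\vee\pi_m\dn\sigma_m .
\]

\begin{lemma}\label{lem:plants}
There are plants $\pi_j\in A_j$ such that, for every $j$, whenever
$\sigma_i=\sigma'_i=D_i$ for all $i<j$ and $\{\sigma_j,\sigma'_j\}=\{s_j,2s_j\}$,
\[
 c_{t_{j-1},t_j}\big(Z(\sigma),Z(\sigma')\big)\ge\frac{r_js_j}{32\lambda}.
\]
\end{lemma}

\begin{proof}
Draw the $\pi_j$ independently from $\nu$ conditioned on $A_j$. We require two
properties.
\begin{enumerate}
\item For $j<m$, the plant $\pi_{j+1}$ does not disturb $(\pi_1,\dots,\pi_j)$.
  Since $A_{j+1}$ avoids $B_{j+1}$, this fails with probability at most $1/L$.
\item For $i<j$ and $s\in\{s_j,2s_j\}$, the plant $\pi_i\dn D_i$ is not visible at
  \[
   x\vee\pi_j\dn s\vee\pi_1\dn D_1\vee\dots\vee\pi_{i-1}\dn D_{i-1}.
  \]
  This input is independent of $\pi_i$ and is not crowded. By~\eqref{eq:lowering},
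  the failure probability is at most
  $L^{10}e^{-4g_i}/\nu(A_i)\le L^{10}e^{-2g_i}$.
\end{enumerate}
The failure probabilities sum to $o(1)$, so some choice has both properties.

Let $\sigma$ be as in the statement. Remove $\pi_m,\dots,\pi_{j+1}$ from
$Z(\sigma)$ in this order, and then remove $\pi_{j-1},\dots,\pi_1$. Each removal
moves the input by at most $10$ in $d_{t_j}$. This follows from property~1 for the
first group, and from property~2 for the second. Hence
\[
 d_{t_j}\big(Z(\sigma),\,x\vee\pi_j\dn\sigma_j\big)\le10(m-1).
\]
Property~1 with $z=x$ gives $d_{t_{j-1}}(x\vee\pi_j\dn\sigma_j,x)\le10$, and for
$j=1$ this is trivial. So $d_{t_{j-1}}(Z(\sigma),x)\le10m$. The same bounds hold for
$\sigma'$. Since $\pi_j$ satisfies~\eqref{eq:steep} at time $t_j$,
\[
 d_{t_j}\big(Z(\sigma),Z(\sigma')\big)\ge\frac{r_js_j}{16\lambda}-20m,\qquad
 d_{t_{j-1}}\big(Z(\sigma),Z(\sigma')\big)\le20m .
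\]
By~\eqref{eq:d}, the cost is at least the difference of these bounds. Finally,
$s_j/(32\lambda)\ge\sqrt L/(128\lambda)\ge40m$.
\end{proof}

It remains to move the plants simultaneously. We time their motions so that the
plants $\pi_i$ with $i<j$ are at full depth whenever $\pi_j$ begins or ends a pass
through its steep range.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let the depth $\sigma_j$ change by one at every step, with period $T_j=4D_j$. In a
period, it goes from $D_j$ to $2s_j$, moves back and forth between $2s_j$ and
$s_j$ for $2D_j+4s_j$ steps, and returns to $D_j$. Run all the depths together for
$T=T_m$ steps. The periods are increasing powers of two, so each divides the next.

Depth $j$ makes at least $T/(2s_j)$ passes between $s_j$ and $2s_j$. Each pass
begins and ends at a multiple of $s_j$, and $s_j=T_{j-1}$ for $j\ge2$. At those
moments $\sigma_i=D_i$ for all $i<j$, so Lemma~\ref{lem:plants} applies to the
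endpoints of every pass.

Let $Z_0,\dots,Z_T$ be the inputs visited. Consecutive inputs are adjacent, and
the intervals $(t_{j-1},t_j]$ are disjoint. Using~\eqref{eq:grade}, and then the
triangle inequality within each pass,
\[
 T\ \ge\ \sum_{j=1}^m\sum_{n=1}^Tc_{t_{j-1},t_j}(Z_{n-1},Z_n)
  \ \ge\ \sum_{j=1}^m\frac{T}{2s_j}\cdot\frac{r_js_j}{32\lambda}
  \ =\ \frac{T}{64\lambda}\sum_{j=1}^mr_j .
\]
Lemma~\ref{lem:pattern} now gives $64\lambda\ge\frac16\log_2L-2$, which
proves~\eqref{eq:goal}.
\end{proof}

\section{Related Work}\label{sec:related}

\paragraph*{Verification of differential privacy}
Fuzz~\cite{RP10}, DFuzz~\cite{GHHNP13}, apRHL~\cite{BKOZ12} and
\HO~\cite{BGGHRS15} all derive privacy by composing primitive mechanisms. The
relational type~\eqref{eq:lap} and the polymonadic rules are taken
from~\cite{BGGHRS15}. Barthe et al.~\cite{BGGHS16} verified AboveThreshold by
adding rules that couple unequal samples and treat one output at a time.
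LightDP~\cite{ZK17} aligns the noise of the two runs. These systems verify the
original algorithm with its original accuracy. We keep the older rules and change
the algorithm. Our lower bound shows that, in the polymonadic fragment, no change
of algorithm recovers that accuracy.

\paragraph*{Sparse vector and privacy accounting}
The sparse vector technique originates with Dwork et al.~\cite{DNRRV09};
see~\cite{DR14,LSL17} for its modern form. Target charging~\cite{CL23} generalizes
its savings, using a probabilistic analysis of when the target is hit. Personal
and individual accounting~\cite{ESS15,FZ21} charge each record for its own
influence, and are close in spirit to relational grades. We know of no earlier
online thresholding algorithm for general sensitivity-one queries that has
polylogarithmic error and satisfies~\eqref{eq:grade}.

\paragraph*{Selection from noise addition}
Steinke~\cite{Ste25} asked whether noisy low-sensitivity queries can replace the
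exponential mechanism. For Gaussian noise, Leeman and Manurangsi~\cite{LM26} came
within a factor $(\log\log k)^{O(1)}$ of its error. They note that Steinke's method
gives $O(\log^2k/\eps)$ with Laplace noise, and raise that case as an open
direction. Their model charges each scalar query its worst-case cost. Our lower
bound covers its Laplace version, while the sieve needs relational grades and
lies outside it. The idea of using public randomness to create a gap, and then
exploiting the gap with noisy queries, is central to~\cite{LM26}. Our margins
resemble the distance to instability of Thakurta and Smith~\cite{TS13}, and taking
the first crossing under exponential perturbations resembles
permute-and-flip~\cite{MS20}.

\paragraph*{Analytic tools}
Passing from a spectral gap to an $\ell_1$ inequality through cuts is standard in
metric embeddings~\cite{LLR95}. Lemma~\ref{lem:escape} adapts the classical
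derivation of concentration from a Poincar\'e-type inequality;
see~\cite{BL97} for product exponential measures.

\section{Future Directions}\label{sec:future}

Our lower bound concerns pure grades. \HO also has a type for the Laplace
mechanism that bounds the noise at the price of a positive $\delta$. With it, a
derivation may ignore unlikely transcripts, whereas \S\ref{sec:lower} evaluates a
transcript on inputs for which it can be very unlikely. We do not know the optimal
error at grade $(\eps,\delta)$. For pure grades, a factor
$\log(k/\beta)/\log k$ separates our bounds when $\beta$ is smaller than every
inverse polynomial in $k$, and we have not determined the best dependence on the
number of positive answers. Finally, the constants of the sieve are far too large
for practical use. It would be useful to have a version with moderate constants,
checked automatically from the slot invariant.

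\end{document}
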